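# Safety from Local Measurements: The Minimax Regret of Zero-Violation Online Learning with Drifting Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal dynamic regret in Online Convex Optimization (OCO) when the constraints drift, must never be violated, and can be measured only at the point played. Let $V$ bound the variation of the losses and constraints over $T$ rounds, and let $v=V/T$. With one exact gradient per round, the minimax regret for smooth convex functions is $\Theta(V^{2/3}T^{1/3})$ once the dimension $d$ is of order $\log T$. For Lipschitz constraints and revealed losses, we find it in every dimension $d\ge4$: up to logarithms, it equals $T\min\{v^{1/3},\,v^{d/(2d-2)}+dv\}$. With noisy function values alone, it is $V^{1/3}T^{2/3}$ up to factors polynomial in $d$ and $\log T$. No action needs to remain safe throughout the horizon. Our lower bounds identify a cost of safe exploration that is polynomial in $T$, even with exact measurements.

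## 1 INTRODUCTION

A system that learns while it operates rarely knows its safety constraints as formulas. It measures them at its current operating point, and those measurements become obsolete as the environment changes. It must therefore keep exploring, and every exploratory action must itself be safe.

Hamoud, Usmanova and Levy (2025) showed that zero violation and sublinear dynamic regret are compatible when the constraint changes slowly. For smooth functions, they obtained $O(\sqrt{VT})$ regret with strongly convex losses. With convex losses they obtained $O(V^{1/3}T^{2/3})$ or $O(V^{1/7}T^{6/7})$, depending on the optimization oracle. They left lower bounds open. Their learner also sees the entire loss and constraint after each round, so it never has to explore. We ask:

> *What is the least regret of a learner that must stay safe under drifting constraints and can measure them only where it acts?*

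The table gives our answers, where $v=V/T$ and $\sigma$ is the noise level. All upper bounds allow multiple constraints, and none requires strong convexity.

| Functions | Feedback | Dimension | Minimax regret | Tight up to |
|---|---|---|---|---|
| Smooth | exact gradient | $d\ge300\log T$ | $V^{2/3}T^{1/3}$ | constants |
| Smooth | noisy gradient | $d\ge300\log T$ | $V^{2/3}T^{1/3}+\sigma^{2/3}V^{1/3}T^{2/3}$ | logarithms |
| Lipschitz | exact gradient | $d\ge300\log T$ | $\min\{V^{1/3}T^{2/3},\sqrt{VT}+dV\}$ | logarithms |
| Lipschitz | exact gradient, losses revealed | every $d\ge4$ | $T\min\{v^{1/3},v^{d/(2d-2)}+dv\}$ | logarithms |
| Lipschitz | noisy values | $d\ge300\log T$ | $\sqrt{VT}+\sigma^{2/3}V^{1/3}T^{2/3}$ | $\mathrm{poly}(d)$ and logarithms |

The first row improves all three earlier rates while using only one gradient per round. The Lipschitz rows show that safety has a price. In dimension $\Theta(\log T)$, a safe learner can be forced to pay $\sqrt{VT}$ even with revealed losses. A learner that is merely charged for its violations pays $\tilde O(V^{2/3}T^{1/3})$ in total (Remark 1).

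Technically, the lower bounds hide walls at random positions near the edge of the action set. A safe learner must approach each wall in steps limited by its slack, and slack costs regret. In fixed dimension the learner can remember where the walls are, but drift forces it to measure them again. Balancing these costs gives the exponent $d/(2d-2)$. The matching algorithm maintains safe approximations of the $d$ coordinate projections of the near-optimal set. In high dimension, we instead combine acceleration with a queue that bounds the constraint values.

**Related Work.** Three lines of research are closest to ours.

*Changing constraints, with violations.* Cumulative violation is studied by Mahdavi et al. (2012), Yu et al. (2017), Sinha and Vaze (2024), and Sarkar and Chakrabartty (2026). Liu et al. (2026) treat slowly varying constraints. These guarantees permit unsafe rounds.

*Fixed unknown constraints, without violations.* Chaudhary and Kalathil (2022) and Hutchinson et al. (2024) consider noisy linear constraints. Hutchinson and Alizadeh (2024) consider strongly convex constraints with multi-point feedback. Usmanova et al. (2024) and Usmanova and Levy (2025) study safe offline optimization, and the former note the absence of lower bounds specific to safety. In these settings, a point certified once stays safe.

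*Drifting losses on a known set.* Besbes et al. (2015) established the rate $V^{1/3}T^{2/3}$ for noisy gradients. Liu et al. (2025) study bandit feedback.

We credit the techniques that we borrow where they are used.

## 2 PROBLEM STATEMENT

An oblivious adversary fixes losses $f_t$ and constraints $g_{t,1},\dots,g_{t,m}$ on a known convex body $\mathcal X\subset\mathbb R^d$. Write $g_t=\max_i g_{t,i}$ and $f_t^*=\min\{f_t(x):g_t(x)\le0\}$. The learner plays $x_t\in\mathcal X$ and incurs
$$\mathcal R(T)=\sum_{t=1}^T\big(f_t(x_t)-f_t^*\big).$$
A learner is *safe* if, on every instance, with probability at least $1-1/T$, it has $g_t(x_t)\le0$ for all $t$. The *minimax regret* $\mathcal R^*$ is the least worst-case expected regret of a safe learner. The worst case includes the choice of $\mathcal X$.

Under *value feedback*, the learner observes each function's value at $x_t$. Under *gradient feedback*, it also observes a subgradient of each function there. Each observation has an error of conditional mean zero and norm at most $\sigma\le1$. We say that *losses are revealed* if the learner additionally receives $f_t$ after round $t$.

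**Assumptions.** We rescale the usual problem constants to one.

**Assumption 1.** $\mathcal X$ has diameter at most $1$. All functions are convex and $1$-Lipschitz, take values in $[-1,1]$, and have their subgradients chosen with norm at most $1$.

**Assumption 2.** For some $\nu\in\{0,1\}$, every loss and constraint $h$ satisfies
$$h(x)\le h(y)+\langle\nabla h(y),x-y\rangle+2\|x-y\|^{1+\nu}.$$
The *Lipschitz* case $\nu=0$ adds nothing to Assumption 1. The case $\nu=1$ is the *smooth* case.

**Assumption 3.** For some $V\in[1,T]$, we have $\|g_{t+1,i}-g_{t,i}\|_\infty\le\delta\le v:=V/T$ and $\sum_t\Delta_t\le V$, where $\Delta_t=\|f_{t+1}-f_t\|_\infty$.

**Assumption 4.** For some $G\in(0,1]$ and every $t$, there is a point $p_t$ with $g_t(p_t)\le-G$. Only $p_1$ is given to the learner.

**Notation and Definitions.** The learner knows $T,V,G,\nu,\sigma$. Let $L=\log(8mT^3)$. Constants $C$ and $O(\cdot)$ depend only on $G$, and $\tilde O$ also hides powers of $L$. Each upper bound, including its safety claim, is asserted whenever that bound is at most $T$. We extend an instance beyond round $T$ by repeating its last functions. Unsafe runs of a safe learner affect its expected regret by at most $1$.

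**Preliminaries.** We use Grünbaum's (1960) theorem: a halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume.

**Lemma 1.** *For $0\le\alpha\le G$, some $w$ satisfies $g_t(w)\le-\alpha$ and $f_t(w)\le f_t^*+\alpha/G$. Moreover, $f_t(x)-f_t^*$ changes by at most $D_t:=2\Delta_t+\delta/G$ between rounds $t$ and $t+1$, and $\sum_tD_t=O(V)$.*

*Proof.* Move an optimizer of round $t$ a fraction $\alpha/G$ of the way to $p_t$. Moving it instead a fraction $\min\{1,\delta/G\}$ of the way to $p_{t+1}$ makes it feasible in round $t+1$. Hence $f_{t+1}^*\le f_t^*+\Delta_t+\delta/G$. The reverse inequality is symmetric. ∎

## 3 OUR APPROACH

### 3.1 Warm Up

A cutting-plane method cannot safely query its centroid. It can, however, take a short step toward the centroid from a safe point $y$. The linearizations at the new point then either justify the step or provide a cut. Querying such slowly moving averages is the idea behind the anytime conversion of Cutkosky (2019).

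Let $\ell^f$ and $\ell^g$ denote the linearizations of $f_t$ and $g_t$ at the point played.

**Algorithm 1: Safe Cutting Planes.** Initialize $y=p_1$. The routine $\mathrm{Stage}(\alpha,\Gamma,n)$ sets $K=\mathcal X$. It repeats the following until it has made $n$ moves or $\operatorname{vol}K<\varepsilon^d\operatorname{vol}\mathcal X$.

1. Let $z$ be the centroid of $K$. Play $x=(1-\varepsilon)y+\varepsilon z$.
2. If $\ell^g(z)>-\alpha$, intersect $K$ with $\{\ell^g<\ell^g(z)\}$.
3. Otherwise, if $\ell^f(z)>f_t(x)-\Gamma$, intersect $K$ with $\{\ell^f<\ell^f(z)\}$.
4. Otherwise, *move*: set $y=x$.

Each epoch runs $\mathrm{Stage}(G/2,-\infty,\lceil4/G\rceil)$, followed by $\mathrm{Stage}(3\varepsilon,2^{-j},\lceil1/\varepsilon\rceil)$ for $j=1,\dots,\lceil\log_2(1/\varepsilon)\rceil$.

**Theorem 1.** *With exact gradients and $\varepsilon=C(\sqrt{vL}+dvL^2)$, Algorithm 1 never violates a constraint, and $\mathcal R(T)=O(\sqrt{VTL}+dVL^2)$.*

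*Proof.* By Grünbaum's theorem, an epoch lasts at most $N=O(L/\varepsilon+dL^2)$ rounds. Thus $Nv\le\varepsilon$, and we may assume $\varepsilon\le G/12$. Consider an epoch starting at round $a$.

*Safety.* Let $b=g_t(y)-(t-a)\delta$, and suppose inductively that $b\le-2\varepsilon$ at the start. Drift cannot increase $b$. Since $g_t(x)=\ell^g(x)$, a move replaces $b$ by at most $(1-\varepsilon)b-\varepsilon\alpha$. Therefore $g_t(y)\le-\varepsilon$ throughout the epoch, and every play is safe.

The first stage never cuts $p_a+\varepsilon(\mathcal X-p_a)$, so it makes all its moves. Each lowers $b$ by at least $\varepsilon G/4$ while $b>-3\varepsilon$. Hence $b\le-3\varepsilon$ from the end of that stage onward, which closes the induction.

*Regret.* Let $e=f_t(y)-\sum_{a\le r<t}\Delta_r-f_a^*$. Drift cannot increase $e$, and the first stage raises it by at most $5\varepsilon/G$. A later move satisfies $f_t(x)\le(1-\varepsilon)f_t(y)+\varepsilon(f_t(x)-\Gamma)$, so it lowers $e$ by at least $\varepsilon\Gamma$. A stage that makes all its moves therefore lowers $e$ by at least $\Gamma$.

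Otherwise, take $w$ from Lemma 1 at round $a$ with $\alpha=5\varepsilon$. The stage removes some $w'\in w+\varepsilon(\mathcal X-w)$. Since $g_t(w')\le-3\varepsilon$, a loss cut removes it. Thus $f_t(w')>f_t(y)-\varepsilon-\Gamma$, which gives $e\le7\varepsilon/G+\Gamma$.

By induction, $e\le7\varepsilon/G+2^{-j}$ after stage $j$. After the first epoch, each round therefore costs $O(\varepsilon)$ plus the sum of $D_t$ over the current and preceding epochs. The total is $O(N+\varepsilon T+NV)=O(\varepsilon T)$. ∎

### 3.2 A Dimension-Free Approach

To exploit smoothness and tolerate noise, we place the linearized constraints inside an accelerated proximal step, as Zhang and Lan (2022) do for offline problems. We then add a virtual queue in the spirit of Yu et al. (2017). Our queue is discounted and also records linearization errors. These two changes let it certify every action.

Set
$$n=1+\Big\lceil v^{-2/(3+3\nu)}+(\sigma^2L/v^2)^{1/3}\Big\rceil,\qquad\theta=\frac1n,\qquad\varepsilon=2\theta^{(1+3\nu)/2}+\sigma\sqrt{\theta L}+nv.$$
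Let $s=100\varepsilon$, $\Lambda=4/G$, and
$$\Psi(u)=\max_{\lambda\ge0,\ \|\lambda\|_1\le\Lambda}\Big\{\langle\lambda,u\rangle-\frac{\varepsilon}{\Lambda}\|\lambda\|_{1+1/L}^2\Big\},\qquad u\in\mathbb R^m.$$
Denote the maximizer by $\lambda(u)$.

Write $h_{t,0}=f_t$ and $h_{t,i}=g_{t,i}$. Let $\ell_{t,i}$ be the linearization of $h_{t,i}$ at $x_t$, and let $\hat\ell_{t,i}=\ell_{t,i}+\xi_{t,i}$ be its observed version. The affine error $\xi_{t,i}$ has slope at most $\sigma$ and is bounded by $2\sigma$ on $\mathcal X$. The vectors $\hat\ell_t$ and $\xi_t$ collect the indices $i\ge1$.

**Algorithm 2: Safe Accelerated Tracking.** Initialize $y_1=z_1=p_1$ and $u_1=0$. In round $t$, play $x_t=(1-\theta)y_t+\theta z_t$. Define $U_t(z)=(1-\theta)u_t+\theta(\hat\ell_t(z)+s\mathbf 1)$ and update
$$\begin{aligned}
z_{t+1}&=\arg\min_{z\in\mathcal X}\ \theta\hat\ell_{t,0}(z)+\Psi(U_t(z))+2\Lambda\varepsilon\|z-z_t\|^2,\\
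y_{t+1}&=(1-\theta)y_t+\theta z_{t+1},\\
u_{t+1}&=U_t(z_{t+1})_++\varepsilon r_t^2\mathbf 1,\qquad r_t=\|z_{t+1}-z_t\|.
\end{aligned}$$

Put $\Psi_t=\Psi(u_t)$, $\lambda_t=\lambda(U_t(z_{t+1}))$, and
$$A_{t,i}=\theta\hat\ell_{t,i}(z_{t+1})-\theta\xi_{t,i}(z_t)+\varepsilon(r_t^2+\theta).$$

**Lemma 2.** *For all $t$, $i$ and $w\in\mathcal X$,*
$$h_{t,i}(y_{t+1})\le(1-\theta)h_{t,i}(y_t)+A_{t,i},\qquad\theta\ell_{t,i}(z_{t+1})\le A_{t,i},\tag{1}$$
$$h_{t,i}(x_{t+1})\le(1-\theta)h_{t,i}(y_{t+1})+\theta\ell_{t,i}(z_{t+1})+4\varepsilon,\tag{2}$$
$$\begin{aligned}
\Psi_{t+1}+\varepsilon r_t^2+\theta\big(\hat\ell_{t,0}(z_{t+1})-\hat\ell_{t,0}(w)\big)\le{}&(1-\theta)\Psi_t+\theta\|\lambda_t\|_1(g_t(w)+s)\\
&+\theta\langle\lambda(u_t),\xi_t(w)\rangle+16\Lambda\theta\varepsilon\\
&+2\Lambda\varepsilon\big(\|z_t-w\|^2-\|z_{t+1}-w\|^2\big).
\end{aligned}\tag{3}$$
*Also, $\Psi_t\ge\Lambda(\|u_t\|_\infty-\varepsilon)_+$, and $\|\lambda_t\|_1<\Lambda$ implies $\Psi_{t+1}\le3\Lambda\varepsilon$.*

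Appendix A gives the proof.

### 3.3 Safety Guarantees

**Theorem 2.** *If $\varepsilon\le G/202$, then Algorithm 2 is safe, however much the losses vary. If $\sigma=0$, it never violates a constraint.*

*Proof.* For $a\le b\le T$ and $i\ge1$, consider the sums
$$\sum_{t=1}^b\theta(1-\theta)^{b-t}\xi_{t,i}(z_t),\qquad\sum_{t=a}^b\theta(1-\theta)^{b-t}\Big\langle\frac{\lambda(u_t)}\Lambda,\xi_t(p_a)\Big\rangle.$$
Their terms are martingale differences whose squared bounds sum to at most $4\sigma^2\theta\le4\varepsilon^2/L$. By Azuma's inequality and a union bound, all these sums lie in $[-3\varepsilon,3\varepsilon]$ with probability at least $1-1/T$. We work on this event.

*The queue.* We show by induction that $\Psi_{b+1}\le42\Lambda\varepsilon$. This is immediate if $\|\lambda_b\|_1<\Lambda$. Otherwise, let $[a,b]$ be the longest interval ending at $b$, of length at most $n$, on which $\|\lambda_t\|_1=\Lambda$.

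Apply (3) with $w=p_a$. Since $g_t(p_a)+s\le-G/2$, the constraint term is at most $-2\theta$. This cancels the loss term, because $\hat\ell_{t,0}$ has slope at most $2$. Sum with the increasing weights $(1-\theta)^{b-t}$. The distance terms contribute at most $2\Lambda\varepsilon$, so
$$\Psi_{b+1}\le(1-\theta)^{b-a+1}\Psi_a+21\Lambda\varepsilon.$$
Either $\Psi_a\le3\Lambda\varepsilon$, or the interval has length $n$ and the first factor is at most $1/2$. The claim follows, and hence $\|u_t\|_\infty\le43\varepsilon$.

*The actions.* Let $E_t=g_{t,i}(y_t)+s-u_{t,i}$, so that $E_1\le0$. By (1) and $\delta\le\theta\varepsilon$,
$$E_{t+1}\le(1-\theta)E_t+2\theta\varepsilon-\theta\xi_{t,i}(z_t).$$
Thus $E_t\le5\varepsilon$, and so $g_{t,i}(y_{t+1})+s\le49\varepsilon$. Since $u_t\ge0$, we also have
$$\theta(\ell_{t,i}(z_{t+1})+s)\le u_{t+1,i}+2\sigma\theta\le45\varepsilon.$$
Now (2) gives $g_{t+1,i}(x_{t+1})+s\le98\varepsilon+\delta<s$. ∎

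### 3.4 Bounding the Regret

**Theorem 3.** *Algorithm 2 is safe and satisfies*
$$\mathbb E\mathcal R(T)=O\Big(Tv^{(1+3\nu)/(3+3\nu)}+T(\sigma^2Lv)^{1/3}\Big).$$

*Proof.* It suffices to prove an $O(\varepsilon T)$ bound. Note that $n\le nV\le\varepsilon T$.

Split time into blocks of length $n$. In each block, apply (3) with the point $w$ given by Lemma 1 at its first round, for $\alpha=101\varepsilon$. Then $g_t(w)+s\le0$ throughout the block. The noise terms have mean zero, $\Psi_t$ telescopes over the horizon, and the distances telescope within blocks. With $q_t=A_{t,0}-\theta f_t^*$, this gives
$$\mathbb E\sum_tq_t\le\theta\Big(O(\varepsilon T)+n\sum_tD_t\Big)+2\Lambda\varepsilon\lceil T/n\rceil=O(\theta\varepsilon T).$$

Let $e_t=f_t(y_t)-f_t^*\in[-1,1]$. By (1), $e_{t+1}\le(1-\theta)e_t+q_t+D_t$. Summing gives $\mathbb E\sum_te_t=O(n+\varepsilon T+nV)=O(\varepsilon T)$. Finally, (1) and (2) imply
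$$f_{t+1}(x_{t+1})-f_{t+1}^*\le(1-\theta)^2e_t+(2-\theta)q_t+4\varepsilon+D_t.$$
Sum over $t$ and take expectations. ∎

## 4 EXTENSION TO EVERY DIMENSION

In low dimension, it pays to maintain safe points near every possible future optimizer. Approximating the near-optimal set to distance $c$ can require $c^{-(d-1)/2}$ points. We show that it suffices to approximate its $d$ coordinate projections, each of which needs only about $c^{-(d-2)/2}$ points. Every target can then be reached by a short safe walk from their convex hull.

**Theorem 4.** *Let $d\ge4$. With exact gradients and revealed losses, a deterministic learner never violates a constraint and has*
$$\mathcal R(T)=O\big(d^{5/2}L^3\,T\,v^{d/(2d-2)}\big).$$

Appendix B gives the algorithm and proof.

## 5 EXTENSION TO NOISY VALUES

Without gradients, we evaluate a convex extension of the constrained problem by walking outward from a safe point. We stop refining an evaluation as soon as it is accurate relative to its apparent suboptimality. The learner therefore spends few rounds at poor actions.

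**Theorem 5.** *Under value feedback, a safe learner achieves*
$$\mathbb E\mathcal R(T)\le\mathrm{poly}(d,L)\big(\sqrt{VT}+\sigma^{2/3}V^{1/3}T^{2/3}\big).$$

Appendix C gives the algorithm and proof.

## 6 LOWER BOUNDS

**Theorem 6.** *Let $G\le1/8$, and let $T$ exceed an absolute constant. Under gradient feedback with a single constraint, $\mathcal R^*+1$ is at least an absolute positive constant times each of the following.*

- **(a)** $Tv^{(1+\nu)/(2+\nu)}$, *if $d\ge300\log T$.*
- **(b)** $Tv^{d/(2d-2)}/(d\log T)^2$, *if $\nu=0$ and $d\ge4$.*
- **(c)** $T\min\{dv,v^{1/3}\}$, *if $\nu=0$ and $\min\{d-1,v^{-2/3}\}\ge12$.*
- **(d)** $T(\sigma^2v)^{1/3}$, *if $\sigma\ge\sqrt v$.*

*Parts (a)–(c) hold with exact feedback and with all losses known in advance. Parts (a) and (b) hold for every oracle that depends only on the constraint in an arbitrarily small neighborhood of $x_t$.*

Appendix D gives the proof. Parts (a) and (b) use the hidden walls. Parts (c) and (d) adapt arguments of Nemirovski and Yudin (1983) and Besbes et al. (2015).

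**Putting It All Together.**

**Theorem 7.** *Fix $G\le1/8$. Every row of the table in Section 1 holds whenever its upper bound is at most $T$. If $\sigma\ge v^{1/4}$, the last row holds in every dimension, and also for smooth functions.*

*Proof.* Theorem 3 and parts (a) and (d) give the first two rows. Theorems 1 and 3, with parts (a) and (c), give the third. When the condition in (c) or (d) fails, the corresponding term is dominated by (a).

For $d\ge300\log T$ we have $v^{d/(2d-2)}=\Theta(\sqrt v)$, so the same results give the fourth row. For smaller $d$, it follows from Theorem 4 and part (b).

Theorem 5 and parts (a) and (d) give the last row. If $\sigma\ge v^{1/4}$, part (d) alone supplies the lower bound. ∎

**Remark 1 (the price of safety).** Suppose that $d=O(\log T)$, losses are revealed, and violations are merely added to the regret. Modify Algorithm 1 as follows. Take $\varepsilon=Cv^{2/3}L^3$. After the first stage of each epoch, use step size $\theta=\max\{v^{1/3},\varepsilon\}$ and $\lceil1/\theta\rceil$ moves, and replace $f_t(x)$ by $f_t(y)$ in step 3. Pad each epoch to $\lfloor\varepsilon/v\rfloor$ rounds by playing $y$.

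The analysis of $y$ is unchanged. Only the $O(dL^2)$ cutting rounds per epoch play a point other than the old or new $y$, and each costs an additional $O(\theta)$. Regret plus cumulative violation is therefore $\tilde O(V^{2/3}T^{1/3})$. By part (a), zero violation costs $\Omega(\sqrt{VT})$.

## 7 CONCLUSION

Local measurements suffice for zero violation under drifting convex constraints, and Theorem 7 gives the optimal regret in the regimes above. Safe exploration contributes its own term, whose exponent depends on the dimension.

Our algorithms require $V$ and a starting point with positive slack. Algorithm 2 solves one convex subproblem per round. The others use exact centroids, and we make no running-time claim for them. The noiseless exponents remain open for $d\le3$, and for smooth functions or unrevealed losses when $d\ll\log T$. So does the optimal dependence on $d$ under value feedback.

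## A Proof of Lemma 2

**The averages.** Since $y_{t+1}-x_t=\theta(z_{t+1}-z_t)$, Assumption 2 and convexity give
$$h_{t,i}(y_{t+1})\le(1-\theta)h_{t,i}(y_t)+\theta\ell_{t,i}(z_{t+1})+2(\theta r_t)^{1+\nu}.$$
Also, $\ell_{t,i}(z_{t+1})\le\hat\ell_{t,i}(z_{t+1})-\xi_{t,i}(z_t)+\sigma r_t$. As in Nesterov (2015), we bound the errors by a quadratic:
$$2(\theta r_t)^{1+\nu}+\theta\sigma r_t\le\big(2\theta^{(1+3\nu)/2}+\sigma\sqrt\theta\big)(r_t^2+\theta)\le\varepsilon(r_t^2+\theta).$$
This proves (1). For (2), expand at $x_t$ in the same way, using $\|x_{t+1}-x_t\|\le2\theta$ and $2(2\theta)^{1+\nu}\le4\varepsilon$.

**The potential.** The definition of $\Psi$ gives $\Psi(u)=\Psi(u_+)$ and
$$\Lambda(\|u_+\|_\infty-\varepsilon)_+\le\Psi(u)\le\Lambda\|u_+\|_\infty,\qquad\Psi(u+a\mathbf 1)\le\Psi(u)+\Lambda a\quad(a\ge0).$$
If $\|\lambda(u)\|_1<\Lambda$, then every coordinate of $\lambda(u)$ can be increased, so optimality implies $u_i\le2\varepsilon$. These facts prove the last sentence of the lemma.

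For $\rho=1+1/L$, the function $\frac12\|\cdot\|_\rho^2$ is $(\rho-1)$-strongly convex in $\|\cdot\|_\rho$, and $\|\cdot\|_1\le e\|\cdot\|_\rho$ on $\mathbb R^m$. Writing $\chi=\|\lambda_t-\lambda(u_t)\|_1$, we get
$$\langle\lambda_t,u_t\rangle-\frac\varepsilon\Lambda\|\lambda_t\|_\rho^2\le\Psi_t-\frac{\varepsilon\chi^2}{8\Lambda L}.$$
Since $\theta\le1/2$, it follows that
$$\Psi_{t+1}\le(1-\theta)\Psi_t-\frac{\varepsilon\chi^2}{16\Lambda L}+\theta\langle\lambda_t,\hat\ell_t(z_{t+1})+s\mathbf 1\rangle+\Lambda\varepsilon r_t^2.$$

Let $F=\hat\ell_{t,0}+\langle\lambda_t,\hat\ell_t\rangle$. Because $\nabla\Psi(u)=\lambda(u)$, optimality of $z_{t+1}$ gives
$$\theta F(z_{t+1})+2\Lambda\varepsilon r_t^2\le\theta F(w)+2\Lambda\varepsilon\big(\|z_t-w\|^2-\|z_{t+1}-w\|^2\big).$$
Add the last two inequalities. Then (3) follows from $\ell_{t,i}(w)\le g_t(w)$ for $i\ge1$, together with
$$\theta\langle\lambda_t-\lambda(u_t),\xi_t(w)\rangle\le2\sigma\theta\chi\le\frac{\varepsilon\chi^2}{16\Lambda L}+16\Lambda\theta\varepsilon.\qquad∎$$

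## B Proof of Theorem 4

Replacing each loss by its predecessor changes the regret by $O(V)$. We may therefore assume that $f_t$ is known before round $t$. Let $\pi_j$ be the projection that deletes coordinate $j$.

A *chart of scale $c$* on a time interval is a pair of compact convex sets $S,A\subset\mathcal X$ such that, throughout the interval:

- **(C1)** $g_t\le-Gc/200$ on $S$.
- **(C2)** $f_t\le f_t^*+3c$ on $S\cup A$, and $A\supseteq\{g_t\le0,\ f_t\le f_t^*+c\}$.
- **(C3)** $\operatorname{dist}(\pi_jw,\pi_jS)\le c$ for all $w\in A$ and all $j$.

If $g_t(p)\le-G/2$ throughout the interval, then $(\{p\},\mathcal X)$ is a chart of scale $1$.

### B.1 A Safe Separation Oracle

**Lemma 3.** *Given a chart, let $w\in A$ and suppose $\min\{\eta,Gc/200\}\ge2v$. In $O(\sqrt d\,L)$ safe rounds, each of regret at most $3c$, the learner either verifies $g_t(w)\le-\eta$ or finds an affine $\ell\le g_t$ with $\ell(w)>-\eta$, for one of these rounds $t$.*

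*Proof.* By (C3), there are $q_j\in S$ and scalars $a_j$ with $\|q_j-w-a_je_j\|\le c$. Put
$$\tau=\Big(\sum_j|a_j|^{-1}\Big)^{-1},\qquad q=\sum_j\frac{\tau}{|a_j|}q_j\in S.$$
If some $a_j=0$, take $\tau=0$ and $q=q_j$ instead. Then $\|q-w\|\le\sqrt d\,\tau+c$.

Let $Q$ be the cube with corner $w$ and edges $\tau\operatorname{sign}(a_j)e_j$. Every point of $Q$ is within $c$ of $\operatorname{conv}(S\cup\{w\})$. The center of $Q$ is within $c$ of $o=(q+w)/2$.

Start at $x=q$. Play $x$, and let $\ell$ be the observed linearization of $g_t$. Stop if $\ell(w)>-\eta$ or $x=w$. Otherwise, move toward $w$ by the distance $\min\{-g_t(x)/2,\|w-x\|\}$ and repeat.

Whenever we continue, the values of $\ell$ at $q$ and $w$ give $g_t(x)=\ell(x)\le-2v$. Hence the next play is safe, and every step but the last has length at least $v$. The regret bound follows from (C2) and convexity.

To count the steps, we use three further facts about $\ell$.

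- By (C1), $\ell(o)\le-Gc/400$.
- Since $\ell\le c$ on $Q$, we have $\ell(o)\le2c-\tau\|\nabla\ell\|/2$.
- Since $\ell(p_t)\le-G$, either $\|\nabla\ell\|\ge G/2$ or $\ell(o)\le-G/2$.

Use the first when $\tau\le16c/G$, and the other two otherwise. In both cases, $-\ell(o)\ge\|q-w\|/(C\sqrt d)$. Since $\ell\le0$ at both ends of the segment,
$$-g_t(x)\ge\frac{\min\{\|x-q\|,\|x-w\|\}}{C\sqrt d}.$$
The distance from $q$ therefore grows geometrically up to the midpoint, and afterward the distance to $w$ shrinks geometrically. The walk takes $O(\sqrt d\,L)$ steps. ∎

For a known convex function $\phi$ and a convex set $E\subseteq A$, define $\mathrm{Solve}(\phi,E,\eta)$ as follows. Start with $K=E$, and apply Lemma 3 to the centroid $z$ of $K$. If it returns $\ell$, retain $\{\ell<\ell(z)\}$. Otherwise, record $z$ and retain $\{\phi<\phi(z)\}$. Repeat until $\operatorname{vol}K<T^{-d}\operatorname{vol}\mathcal X$, and return the best recorded point $x$. This takes $O(d^{3/2}L^2)$ rounds.

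Suppose that $B\subseteq E$ is a translate of $\mathcal X/T$ on which $g_t\le-\eta$ throughout. Some point of $B$ is removed, and no constraint cut removes it. Hence a point is recorded, and
$$\phi(x)\le\max_B\phi.\tag{4}$$

### B.2 Refining a Chart

Let $\eta=Gc/100$. Consider an interval on which $f_t$, $g_t$ and $f_t^*$ each change by at most $\eta/2$. Suppose a chart $(S',A')$ of scale at least $2c$ is available, and begin at round $a$.

1. Compute $\bar x=\mathrm{Solve}(f_a,A',\eta)$. Set $E=A'\cap\{f_a\le f_a(\bar x)+2c\}$.
2. For each $j$, take a $\sqrt c$-net of the sphere of radius $2$ around $\pi_jp_1$ in $\mathbb R^{d-1}$. It has at most $(C_1/c)^{(d-2)/2}$ points, for an absolute constant $C_1\ge1$. For each net point $y$, run $\mathrm{Solve}(\|\pi_j\cdot-y\|,E,\eta)$.
3. Let $S$ be the convex hull of these outputs. Let $A$ consist of the points of $E$ that satisfy (C3).

We check that $(S,A)$ is a chart. Suppose $g_t(w)\le0$ and $f_t(w)\le f_t^*+c$ at some time in the interval. Move $w$ a fraction $3\eta/G$ of the way to $p_a$, obtaining $w'$, and let $B_w=w'+(\mathcal X-w')/T$. This set lies within $0.04c$ of $w$. On it, the constraint is at most $-\eta$ throughout, and $f_a\le f_a^*+1.05c$. Thus $B_w\subseteq A'$.

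Every output has constraint value at most $-\eta/2$ throughout, which gives (C1). Taking $w$ optimal at round $a$ in (4) gives $f_a^*\le f_a(\bar x)\le f_a^*+0.04c$. This proves the first half of (C2), and shows that every $B_w$ lies in $E$.

It remains to show that $w\in A$, for which we use Dudley's (1974) argument. Suppose $\rho=\operatorname{dist}(\pi_jw,\pi_jS)>0$. Let $u$ be the unit vector from the nearest point of $\pi_jS$ toward $\pi_jw$. Some net point has the form $y=\pi_jw+Ru+e$, with $R\ge1$ and $\|e\|^2\le c$. By (4), its output $x$ satisfies
$$R+\rho+\langle e,u\rangle\le\|\pi_jx-y\|\le\|\pi_jw-y\|+0.04c\le R+\langle e,u\rangle+0.54c.$$
Therefore $\rho\le c$.

### B.3 The Schedule

Divide time into epochs of $\lfloor G/(16v)\rfloor$ rounds. Each epoch starts with a known point $p$ satisfying $g_t(p)\le-G/2$ throughout it. First run $\mathrm{Solve}(0,\mathcal X,7G/8)$ with the chart $(\{p\},\mathcal X)$. By (4), applied around the epoch's first Slater point, it returns a point. This point serves as $p$ in the next epoch. These searches cost $O(d^{3/2}L^2V)$ in total.

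Define the clock $\kappa_t=\sum_{r<t}(\Delta_r+v)/G$. For dyadic $c$, a *$c$-period* is a maximal interval within an epoch on which $\lfloor200\kappa_t/(Gc)\rfloor$ is constant. Periods are nested across scales. There are $O(V/c)$ of scale $c$, and each satisfies the variation condition of Section B.2.

Choose dyadic numbers $c_*$ and $\varepsilon$ by rounding up $\min\{1,C_1v^{1/(d-1)}\}$ and $v^{d/(2d-2)}$, respectively. When the claimed bound is at most $T$, we have $2\varepsilon\le c_*$ and $G\varepsilon/200\ge2v$, and the initial search fits in an epoch. After that search, do the following in each round.

- Work on the coarsest chart, among the scales $1/2,\dots,c_*$, that is unfinished for its current period.
- If all are finished, perform step 1 of Section B.2 at scale $\varepsilon$, using the chart of scale $c_*$.
- Once that is finished, play its output, which is safe and $\varepsilon$-optimal.

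Discard any chart, output or unfinished work when its period ends.

Building a chart of scale $c$ takes $O(d^{5/2}L^2(C_1/c)^{(d-2)/2})$ rounds, each of regret at most $6c$. The total regret is therefore
$$O\Big(d^{5/2}L^3Vv^{-(d-2)/(2d-2)}+d^{3/2}L^2\frac{Vc_*}{\varepsilon}+\varepsilon T\Big)=O\big(d^{5/2}L^3Tv^{d/(2d-2)}\big).\qquad∎$$

## C Proof of Theorem 5

Here $\Pi$ denotes a polynomial in $d$ and $L$ that may change from line to line. Let $\kappa=1/(Cd^{5/2}L)$.

**Lemma 4.** *Let $1/T\le\varepsilon\le1$. Consider $N$ rounds starting at $a$, with $N\delta\le\kappa\varepsilon/8$, on which a known point $p$ satisfies $g_t(p)\le-G/2$. Let $W$ be $N\delta$ plus the loss variation over these rounds. There is a safe procedure that needs at most $\Pi(1+\sigma^2/\varepsilon^2)$ rounds. If these fit in the interval, its regret is at most $\Pi(1+\sigma^2/\varepsilon+NW)$. It returns a point $\hat x$ that is safe throughout the interval and satisfies $f_a(\hat x)\le f_a^*+\varepsilon+\Pi W$.*

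The assertions hold on the event that all empirical averages below are accurate. By Azuma's inequality and a union bound, this event has probability at least $1-1/T$ over the whole horizon.

*Proof.* Translate $p$ to $0$, and write $f=f_a$, $g=g_a$ and $f^*=f_a^*$.

**A convex extension.** We use a gauge extension, as in Fokkema et al. (2024). For $w\in\mathcal X$, let
$$b(w)=\max\{b\in[0,1]:g(bw)\le0\}\ge G/2,\qquad H(w)=\frac{f(b(w)w)+3}{b(w)}-3.$$
The function $1/b(w)$ is the maximum of $1$ and a gauge, so it is convex. The perspective $\gamma(f(w/\gamma)+3)$ is jointly convex, and by Assumption 1 it is nondecreasing in $\gamma\ge1$. Thus $H$ is convex. Moreover, $\min H=f^*$ and $f(b(w)w)\le H(w)\le8/G$.

**Safe evaluation.** To evaluate $H(w)$, start with $b=G/4$ and make passes at precisions $\eta=1,1/2,\dots$. We will always have $\eta\ge N\delta$.

In a pass, play $bw$ for $1+\lceil2\sigma^2L/\eta^2\rceil$ rounds. Averaging estimates $g(bw)$ to within $2\eta$ and $f(bw)$ to within $\eta+W$. If $b<1$ and the estimate of $g$ is at most $-4\eta$, increase $b$ to $\min\{1,b+\eta\}$ and repeat. Otherwise, end the pass. Every new point has $g\le-\eta$, so it is safe throughout the interval.

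Convexity gives $g(bw)\le-\frac G2(b(w)-b)$. A pass therefore ends with $b(w)-b\le12\eta/G$, and each pass makes $O(1)$ increases. Substituting the final $b$ and the estimate of $f$ into the formula for $H$ gives $\hat H$ with
$$|\hat H-H(w)|\le C(\eta+W).$$
Each round of the pass has regret at most $H(w)-f^*+C(\eta+W)$.

**Testing a level.** Given $c\in[-1,1]$ and $\Gamma\in(\varepsilon/4,1/2]$, put $\phi=H-c$ and $\hat\phi=\hat H-c$. A *query* makes passes until $\eta\le\kappa\max\{\hat\phi,\Gamma\}$. Thus $\eta>\kappa\varepsilon/8\ge N\delta$ always holds. This adaptive precision follows the idea of Agarwal et al. (2011). The test *succeeds* as soon as a query returns $\hat\phi\le\Gamma$.

We give $\Pi$ queries that force success if $W\le\kappa\Gamma$ and $f^*\le c$. Under these conditions, every unsuccessful query has $|\hat\phi-\phi|\le C\kappa\hat\phi$. Also, $\phi\le\Gamma/4$ on the homothetic copy $B$ of $\mathcal X$ with ratio $G\Gamma/36$ about a minimizer.

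Maintain a convex body $K\supseteq B$, initially $\mathcal X$, and use coordinates in which it is isotropic. Then $K$ contains the unit ball and lies in the ball of radius $d+1$ (Kannan et al., 1995). Its one-dimensional marginal densities are at most $1$ (Lovász and Vempala, 2007).

Let $k=\lceil\log_2(C/\Gamma)\rceil$. For $j=0,\dots,k$, query the points $\pm je_i/(10k)$, and let $M_j$ be the largest answer. Absent success, $\Gamma<M_j\le C$, so some $j<k$ has $M_{j+1}\le2M_j$. Let $w$ attain $M=M_j$, and put $r=1/(10k\sqrt d)$.

The ball of radius $r$ about $w$ lies in the convex hull of the points of level $j+1$. By convexity and $\phi(w)\ge0.9M$, we have $|\phi|\le3M$ on this ball. Hence $\|\nabla\phi\|\le12M/r$ on the concentric ball of radius $\rho=r/120$. Let $\zeta$ be the mean gradient on this smaller ball. Averaging the subgradient inequality gives
$$\phi(x)\ge\phi(w)+\langle\zeta,x-w\rangle-M/10.$$
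Thus $\langle\zeta,x-w\rangle\le-M/2$ on $B$.

For a uniform unit vector $u$, we have $\zeta=(d/\rho)\,\mathbb E[\phi(w+\rho u)u]$ (Flaxman et al., 2005). Query errors contribute at most $C\kappa Md/\rho$ to the empirical version of this mean. By the choice of $\kappa$ and Hoeffding's inequality, $\Pi$ queries give $\|\hat\zeta-\zeta\|\le M/(2d+4)$.

Retain $\{x:\langle\hat\zeta,x-w\rangle\le0\}$, which contains $B$. Since $\|w\|\le1/10$, this removes at least a $1/e-1/10$ fraction of $K$. After $O(dL)$ cuts, the volume would be below that of $B$. We declare failure if that many cuts pass without success.

**Bisection.** Start with the interval $[-1,1]$ and $\hat x=p$. Given $[l,l+4\Gamma]$, test $c=l+\Gamma$. On success, retain $[l,l+3\Gamma]$ and let $\hat x$ be the last point played. On failure, retain $[l+\Gamma,l+4\Gamma]$. Stop when the length is at most $\varepsilon$.

The value $f(\hat x)$ never exceeds the upper endpoint by more than $CW$. Every test with $W\le\kappa\Gamma$ keeps $f^*$ in the interval. Since the intervals are nested, we always have $|c-f^*|\le4\max\{\Gamma,W/\kappa\}$, and the claimed accuracy follows.

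A pass with $\eta<1$ is entered only if the preceding estimate had $\kappa\max\{\hat\phi,\Gamma\}<2\eta$. Each of its $O(1+\sigma^2L/\eta^2)$ rounds therefore has regret $O((\eta+W)/\kappa)$. The same bound is trivial for $\eta=1$. Summing over the passes of the $\Pi$ queries proves the lemma. ∎

**Putting It All Together.** Take $\varepsilon=\Pi(\sqrt v+(\sigma^2v)^{1/3})$ and epochs of $N=\lfloor\kappa\varepsilon/(8v)\rfloor$ rounds. For a large enough polynomial, two calls to Lemma 4 fit in an epoch.

The first call uses $g_t$ as the loss, estimated by the maximum of its coordinate averages, with accuracy $G/8$. Its output has $g_a\le-7G/8+\Pi N\delta\le-3G/4$, and serves as $p$ in the next epoch. This call costs at most $\Pi$ regret. The second call uses $f_t$ with accuracy $\varepsilon$. Play its output for the rest of the epoch. The total regret is at most
$$\Pi\Big(\frac TN\Big(1+\frac{\sigma^2}{\varepsilon}\Big)+NV+\varepsilon T\Big)\le\Pi\varepsilon T.\qquad∎$$

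## D Proof of Theorem 6

### D.1 Hidden Walls

Let $\mathcal X=Y\times[-1/4,1/4]$, where $Y\subset\mathbb R^{d-1}$ has diameter at most $1/2$, and write $x=(y,h)$. Let $q_1,\dots,q_N$ be affine functions on $Y$, each with maximum $1$ and minimum at most $0$. Assume that the *caps* $\{q_j>0\}$ are disjoint.

Divide the first $Jn\le T$ rounds into $J$ phases of length $n$, each with a *target* cap. Group consecutive phases into *tours*, within which the targets are distinct. For each tour and cap, draw an independent $B_j$ uniformly from $[0,1]$. Fix numbers $w_t\in[0,1]$ that equal $1$ throughout at least half of the phases.

For a height $c>0$, put $\varepsilon=\frac c2(256n)^{-(1+\nu)}$. Let $\psi_j\ge\varepsilon(1-q_j)$ be convex, with equality on cap $j$. In a phase with target $j$, set
$$2f_t=\psi_j(y)-h,\qquad2g_t=h+c\sum_i\big(q_i(y)-\min\{B_i,w_t\}\big)_+^{1+\nu}.$$
Freeze the functions after round $Jn$. A point outside all caps with $h=-1/4$ satisfies Assumption 4.

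**Lemma 5.** *For every learner with local constraint feedback,*
$$\Pr\big(\text{no violation and }\mathcal R(T)<\varepsilon Jn/128\big)\le256/J+e^{-J/16}.$$

*Proof.* Let $\rho_t=2(f_t(x_t)-f_t^*)$, which is nonnegative on safe rounds. A boundary point of the target cap with $q_j=0$ and $h=0$ is feasible, so $\rho_t\ge-h_t-\varepsilon$. If $w_t=1$, a point with $q_j=B_j$ and $h=0$ is feasible. A safe round then has $\rho_t\ge\varepsilon(B_j-q_j(y_t))$.

Within a tour, let the *frontier* $F_j$ be the maximum of $0$ and all earlier values of $\min\{q_j(y_t),w_t\}$. A round *advances* cap $j$ by $a$ if $F_j<B_j$ and $a=\min\{q_j(y_t),w_t\}-F_j>0$. Each round advances at most one cap. Call the advance *bold* if $-h_t<c(a/2)^{1+\nu}$, and *cautious* otherwise.

*Bold advances.* Fix the learner's randomness and all the uniform variables except one $B_j$. While $F_j<B_j$, the run coincides with the run for $B_j=1$. Suppose that this reference run makes a bold advance $a$ at time $t$, with no earlier violation. Then every $B_j\in(F_j,F_j+a/2)$ causes the first violation to occur at time $t$ in cap $j$. This has probability $a/2$.

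These first-violation events are disjoint across times and caps. Hence
$$\mathbb E\big[\mathbf 1\{\text{no violation}\}\cdot(\text{total bold advance})\big]\le2.$$
By Markov's inequality, the probability of a safe run with total bold advance above $J/128$ is at most $256/J$.

*The remaining runs.* Call a phase *good* if $w_t=1$ throughout it and its target has $B_j\ge1/2$. By Hoeffding's inequality, at least $J/8$ phases are good, except with probability $e^{-J/16}$. Consider a safe run outside both exceptional events.

Suppose the frontier of a good phase's target stays below $1/4$ during its tour. Then the phase contributes at least $\varepsilon n/4$ to $\sum_t\rho_t$. If this happens for $J/16$ phases, the claim follows.

Otherwise, the total advance is at least $J/64$, of which at least $J/128$ is cautious. Let $a_t$ be the cautious advance in round $t$, or $0$ if there is none. By Jensen's inequality,
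$$\sum_t\rho_t\ge\sum_{t\le Jn}\big(c(a_t/2)^{1+\nu}-\varepsilon\big)\ge Jn\big(c(256n)^{-(1+\nu)}-\varepsilon\big)=\varepsilon Jn.\qquad∎$$

In both applications below, $Jn\ge T/2$ and $n\le2\sqrt T$. Lemma 5 therefore gives $\mathcal R^*+1=\Omega(\varepsilon T)$.

### D.2 Part (a)

Let $Y$ be the ball of radius $1/4$. Since $d\ge300\log T$, there are $T$ unit vectors $u_j$ with pairwise inner products at most $1/8$. Indeed, a pair of normalized random sign vectors fails this condition with probability at most $e^{-(d-1)/128}$. The functions $q_j=16\langle u_j,y\rangle-3$ then have disjoint caps.

Use a single tour with
$$w_t\equiv1,\qquad c=2^{-10},\qquad\psi_j=\varepsilon(1-q_j),\qquad n=\lceil v^{-1/(2+\nu)}\rceil,\qquad J=\lfloor T/n\rfloor.$$
Assumptions 1 and 2 hold because the caps are disjoint. The constraint is fixed, and the loss variation is at most $8\varepsilon T/n\le V$. Finally, $\varepsilon=\Theta(v^{(1+\nu)/(2+\nu)})$. ∎

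### D.3 Part (b)

Let $k=d-2\ge2$. Let $M=2^I\ge2$ be the least such power of two with $M\ge v^{-1/(2d-2)}$, and put $\mu=1/(4M^2)$. Before rescaling, take
$$Y=\{(z,u):z\in[0,1]^k,\ \|z\|^2\le u\le k\},\qquad Q_a(z,u)=u-\|z\|^2+\|z-a\|^2.$$
Each $Q_a$ is affine and nonnegative on $Y$. For the $N=M^k$ centers $a$ of the dyadic cubes of side $1/M$, the functions $q_a=1-Q_a/\mu$ have disjoint caps. Set
$$n=\big\lceil v^{-(d-2)/(2d-2)}\big\rceil,\qquad c=\frac{\mu}{Ck^2I^2}.$$
Then $\mu/n^2\le v$ and $\mu/(Nn)\le v$.

**The losses.** We must change the target while changing the loss only slightly on all of $Y$. Let $a_i$ be the center of the dyadic cube of side $2^i/M$ containing $a$, so that $a_0=a$. Put $\omega=1+1/I$, $o_0=0$, and $o_i=4k4^i\mu$ for $i\ge1$. Define
$$\psi_a=\frac\varepsilon\mu\max_{0\le i\le I}\omega^i\,(Q_{a_i}-o_i)_+.$$
For $j\le i$, we have $\|a_j-a_i\|^2\le k4^i\mu$. On cap $a$, this gives $Q_{a_i}\le2\mu+2k4^i\mu\le o_i$ for $i\ge1$. Thus $\psi_a$ has the properties required in Section D.1.

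For $j<i$, Young's inequality gives $Q_{a_j}\le\omega Q_{a_i}+(I+1)k4^i\mu$. Since $\omega^I\le e$,
$$\omega^j(Q_{a_j}-o_j)_+\le\omega^i(Q_{a_i}-o_i)_++e(I+5)k4^i\mu.$$
If two centers share their level-$i$ cube, their terms of level at least $i$ coincide. Their functions $\psi$ therefore differ by $O(kI4^i\varepsilon)$.

Visit the centers cyclically in depth-first order. The level-$(i-1)$ cube changes only once every $2^{k(i-1)}$ phases. Since $k\ge2$, the total loss variation is at most
$$O\Big(J\sum_{i=1}^I2^{-k(i-1)}kI4^i\varepsilon\Big)=O(kI^2\varepsilon T/n)\le V.$$

**The constraints.** If $Nn>T$, use one tour of $\lfloor T/n\rfloor$ phases with $w_t\equiv1$. Otherwise, use as many complete tours of $N$ phases as fit. On a tour $[t_0,t_1)$, put
$$w_t=\min\Big\{1,\ \frac{4(t-t_0)}{Nn},\ \frac{4(t_1-t)}{Nn}\Big\}.$$
The walls return to position $0$ between tours. Hence the drift is at most $4c/(Nn)\le v$, including when the variables $B_j$ are redrawn.

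Shrink $Y$ to diameter $1/2$. The wall and loss terms then have Lipschitz constants $O(k^{3/2}c/\mu)$, so Assumption 1 holds for large $C$. Finally, $\varepsilon=c/(512n)=\Omega\big(v^{d/(2d-2)}/(d\log T)^2\big)$. ∎

### D.4 Parts (c) and (d)

**Part (c).** Let $k=\min\{d-1,\lfloor v^{-2/3}\rfloor\}$, $n=\lfloor k/12\rfloor$, $\varepsilon=nv$ and $r=1/(8\sqrt k)$. Let $Y$ be $[-r,r]^k$ times a small ball in the remaining coordinates. In each block of $3n$ rounds, draw independent uniform signs $s_i$ and set
$$2f_t=-h,\qquad2g_t=h+w_t\frac\varepsilon r\max_{i\le k}s_iy_i.$$
Here $w_t$ rises linearly from $0$ to $1$ over $n$ rounds, stays at $1$ for $n$ rounds, and returns to $0$ over $n$ rounds. All assumptions hold.

The oracle scans coordinates in decreasing order of $|y_i|$ and stops at the first with $s_iy_i\ge0$. That coordinate attains the maximum, so the response depends only on the inspected signs. Each previously uninspected sign stops the scan with probability at least $1/2$. A block thus inspects at most $6n\le k/2$ distinct signs in expectation.

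With probability at least $1/2$, some sign is never inspected, so the maximum is nonnegative in every round of the block. Every safe round in its middle third then has regret at least $\varepsilon/2$. Summing over blocks proves (c).

**Part (d).** Let $\mathcal X$ be the ball of radius $1/2$, let $g_t\equiv-1$, and put $\varepsilon=c_0(\sigma^2v)^{1/3}\le\sigma/4$ for a small constant $c_0$. In each block of $\lceil\varepsilon/v\rceil$ rounds, draw a uniform sign $s$ and set $f_t(x)=s\varepsilon\langle e_1,x\rangle$. The variation is at most $V$.

Return the value $Z\langle e_1,x\rangle$ and the gradient $Ze_1$, where $Z\in\{\pm\sigma/2\}$ has mean $s\varepsilon$. Before any round of a block, the two possible observation laws have relative entropy $O(\varepsilon^3/(v\sigma^2))\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Each round therefore has expected regret at least $\varepsilon/4$. ∎
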